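# Stochastic Zeroth-Order Optimization under Lipschitz Hessian without Convexity: Minimax Sample Complexity in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy function values are needed to find an $\varepsilon$-stationary point of a nonconvex function on $\mathbb R^d$. Existing guarantees multiply the cost of estimating one gradient by the number of descent steps. We show that, in high dimension, this multiplication is unnecessary when the Hessian is $\rho$-Lipschitz in Frobenius norm. Under Gaussian noise of variance $\sigma^2$, the minimax sample complexity is $\Theta(d^{3/2}\rho\sigma^2\varepsilon^{-3})$ once $d$ exceeds a polynomial in the other parameters. This rate does not depend on the initial suboptimality, and it equals the rate for strongly convex functions. For every finite Schatten index $p\ge2$, the same result holds with $d^{2-1/p}$ in place of $d^{3/2}$. Our algorithm combines very noisy gradient descent with one accurate gradient estimate. The analysis extends a recent bias bound for spherical sampling to the noise that accumulates in the iterates.

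## 1 Introduction

In stochastic zeroth-order optimization, an algorithm chooses points one at a time and sees the value of an unknown objective plus noise. Without convexity, the usual goal is a point whose gradient has norm at most $\varepsilon$. The sample complexity is the number of queries this takes. Section 2 gives the formal model.

Results for highly smooth objectives fall into two groups.

1. **Strongly convex functions.** This line runs from Polyak and Tsybakov (1990) through Bach and Perchet (2016) and Akhavan et al. (2020). For Hessians that are Lipschitz in Frobenius norm, Yu et al. (2024) found the minimax rate. On the scale of gradients, it reads $d^{3/2}\varepsilon^{-3}$. Sharp rates for other smoothness classes were obtained by Zhang et al. (2026) and Loginov et al. (2026).
2. **Nonconvex functions.** With Lipschitz gradient and Hessian, Akhavan et al. (2024) proved an upper bound of order $d^2\varepsilon^{-5}$. Even with exact derivatives, order $\varepsilon^{-3/2}$ successive steps can be necessary (Carmon et al., 2020). It is natural to expect that each step needs its own accurate gradient estimate. Under the Frobenius condition, this would cost $d^{3/2}\varepsilon^{-9/2}$ queries.

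In this paper, we show that this expectation is wrong in high dimension. The whole descent costs no more, up to a universal constant, than a single accurate gradient. The minimax sample complexity is therefore of order $d^{3/2}\varepsilon^{-3}$, with no logarithmic factor.

**Summary of technical contributions.** Our starting point is the observation of Yu et al. (2024) that the bias of spherical sampling depends only on the trace of a Hessian difference. Under the Frobenius condition, this saves a factor of $\sqrt d$. We apply the observation to the noise in the iterates, in three steps.

First, a long isotropic Gaussian displacement barely changes the Hessian in operator norm. Second, a function that is bounded below has a dimension-free number of directions of appreciable negative curvature. A covering argument then splits noisy gradient descent into an almost exact descent path and a linear Gaussian process, even when the noise is much larger than the gradient. Third, one accurate gradient suffices to cancel that process, by a Newton correction that needs no Hessian estimate. The layout of a bootstrapping stage followed by one Newton step also follows Yu et al. (2024).

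**Additional related works on nonconvex optimization.** Table 1 compares the rates. With stochastic gradients of variance $V$ and a Lipschitz Hessian, the methods of Fang et al. (2019) and Cutkosky and Mehta (2020) have leading complexity $V\varepsilon^{-7/2}$, up to logarithms. The second row substitutes the variance of the spherical estimator into that expression.

| Result | Leading number of queries |
|---|---|
| Akhavan et al. (2024) | $O(d^2\varepsilon^{-5})$ |
| Estimator of Yu et al. (2024) in an $\varepsilon^{-7/2}$ method | $d^{3/2}\varepsilon^{-9/2}$ |
| **Theorems 3.1 and 3.2 (high dimension)** | $\Theta(d^{3/2}\varepsilon^{-3})$ |

*Table 1: Dependence on $d$ and $\varepsilon$ under the Frobenius condition. Appendix A compares the assumptions.*

For stochastic gradients, Arjevani et al. (2023) show that the cost of noise and the number of steps do multiply. Their oracle concentrates its noise in one direction, whereas the noise in our estimates is isotropic. Xia and Yuan (2026) study whether dimension and iteration costs multiply in a different zeroth-order model, where one sample function can be evaluated repeatedly.

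**Related works on gradient estimators and isotropic noise.** Spherical estimators are classical (see Flaxman et al., 2005). We use a version based on random orthonormal bases, as in Feng and Wang (2023). We bound its variance by a Poincaré inequality, as in Akhavan et al. (2024).

Isotropic perturbations are known to be cheap when the objective has low effective rank (Song et al., 2021; Li et al., 2022; Yue et al., 2023). Here the Hessian may be of constant order in all $d$ directions, so the accumulated noise must be removed. Subtracting a linear Gaussian process is a standard device for stochastic equations (Da Prato and Debussche, 2003). Covering only the expanding directions is familiar from dimension bounds for attractors (Douady and Oesterlé, 1980).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Schatten norm $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values, so $S_2$ is the Frobenius norm. The letters $c,C$ denote positive universal constants.

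## 2 Problem Formulation

At time $t$, a possibly randomized algorithm selects $x_t\in\mathbb R^d$ based on its past observations and receives
$$y_t=f(x_t)+w_t,$$
where the $w_t$ are independent $N(0,\sigma^2)$ variables. Fix $2\le p<\infty$. We assume that $f$ is twice differentiable and satisfies the following conditions.

- **(A1) (Lipschitz Hessian).** $\|\nabla^2f(x)-\nabla^2f(x')\|_{S_p}\le\rho\|x-x'\|$ for all $x,x'$.
- **(A2) (Bounded Initial Curvature).** $\|\nabla^2f(0)\|\le L$.
- **(A3) (Bounded Initial Suboptimality).** $f(0)-\inf f\le\Delta$.

Condition (A2) concerns one point only, so the gradient need not be globally Lipschitz. The algorithm knows all the parameters.

Let $T^*(d)$ be the smallest number of queries with which some algorithm outputs a point $\hat x$ satisfying
$$\mathbb P\big[\|\nabla f(\hat x)\|\le\varepsilon\big]\ge 2/3$$
for every such $f$. For a sufficiently large universal constant $\kappa_0$, define
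$$\kappa=\Big\lceil\max\Big\{\kappa_0,\ p,\ \frac{200\Delta\sqrt\rho}{\varepsilon^{3/2}},\ \frac{L}{\sqrt{\rho\varepsilon}}\Big\}\Big\rceil .$$

## 3 Main Results

**Theorem 3.1.** If $d\ge\kappa^{60p}$, then
$$T^*(d)\le C\Big(\frac{d^{2-1/p}\rho\sigma^2}{\varepsilon^3}+d\kappa^{43}\Big).$$
In particular, $\limsup_{d\to\infty}T^*(d)/d^{2-1/p}\le C\rho\sigma^2/\varepsilon^3$ for all fixed values of the other parameters.

**Theorem 3.2.** If $8\varepsilon^2\le L\Delta$ and $d^{1/p}\ge C\rho\varepsilon/L^2$, then
$$T^*(d)\ge c\,\frac{d^{2-1/p}\rho\sigma^2}{\varepsilon^3}.$$
This holds even if $f$ is known to be strongly convex.

The main contribution is the upper bound. Its proof also determines the high-dimensional complexity of first-order methods under isotropic noise.

**Theorem 3.3.** Suppose that a query returns $\nabla f(x)$ plus independent $N(0,s^2I_d)$ noise. If $d\ge\kappa^{60p}$, then $C(ds^2/\varepsilon^2+\kappa^{14})$ queries suffice. If $8\varepsilon^2\le L\Delta$, then $c\,ds^2/\varepsilon^2$ queries are necessary.

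The exponents of $\kappa$ are large, and we have not optimized them. We do not determine the minimax complexity below the stated dimension threshold.

## 4 Proof of Theorem 3.1

Replace $f(x)$ by $f(\ell x)/(\varepsilon\ell)$, where $\ell=\sqrt{\varepsilon/\rho}$. The noise variance becomes $\rho\sigma^2/\varepsilon^3$, which we again call $\sigma^2$. We may thus assume
$$\rho=\varepsilon=1,\qquad \Delta\le\kappa/200,\qquad L\le\kappa .$$
Put $\vartheta=d^{-1/p}$. Then $d^{-1/2}\le\vartheta\le\kappa^{-60}$, and $\vartheta\log(2d)\le2p\sqrt\vartheta\le1$. By Hölder's inequality, every $d\times d$ matrix $E$ satisfies
$$\|E\|_{S_1}\le d\vartheta\|E\|_{S_p},\qquad \|E\|_{S_2}\le\sqrt d\,\vartheta\|E\|_{S_p}.\tag{1}$$
We use without further comment numerical inequalities that hold for large $\kappa_0$.

### 4.1 Key Techniques and the Final Stage

A displacement of length $\Gamma$ can change the Hessian by $\Gamma$ in operator norm. An isotropic displacement changes it much less.

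**Theorem 4.1.** Let $g$ satisfy (A1) with $\rho=1$. Let $n$ be a centered Gaussian vector with covariance $\Sigma\preceq(\Gamma^2/d)I_d$. Then, for every fixed $z$,
$$\mathbb E\|\nabla^2g(z+n)-\nabla^2g(z)\|\le4\Gamma\sqrt\vartheta .$$

All queries are made through the following subroutine. The input $J$ is the number of calls that share the budget of one accurate gradient.

> **Algorithm 1: BasisEst$(x,J)$**
>
> Let $h=(10\vartheta)^{-1/2}$ and $b=\lceil5000\,d\vartheta\sigma^2/J\rceil+\kappa^{29}$.
>
> Repeat the following $b$ times. Draw a uniformly random orthonormal basis $u_1,\dots,u_d$. Obtain samples $y_{j,\pm}$ at $x\pm hu_j$, and form $\sum_j(y_{j,+}-y_{j,-})u_j/(2h)$.
>
> **Return** the average of these $b$ vectors.

Let $F(x)$ be the average of $f$ over the ball of radius $h$ centered at $x$. This function also satisfies (A1).

**Theorem 4.2.** We have $\|\nabla F-\nabla f\|\le1/20$ everywhere. BasisEst$(x,J)$ returns $\nabla F(x)+\zeta+\xi$, where, conditionally on everything before the call,

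- $\mathbb E\|\zeta\|^2\le\kappa^{-29}$;
- $\xi\sim N(0,v_JI_d)$ for a deterministic $v_J\le J/(1000d)$.

In particular, the vectors $\xi$ from different calls are independent.

We prove these theorems in Section 4.2 and Appendix C. The algorithm works with the regularized function
$$\phi(x)=F(x)-F(0)+\frac{\|x\|^2}{2\kappa},\qquad H(x)=\nabla^2\phi(x).$$
Let $A$ be the matrix obtained from $H(0)$ by raising every eigenvalue below $1/(2\kappa)$ to $1/(2\kappa)$. This deterministic matrix appears only in the analysis.

**Proposition 4.3.** We have $\inf\phi\ge-\kappa/100$, and $\phi(x)\le1$ implies $\|x\|\le\kappa/5$. Moreover, the following statements hold for each fixed $z$ with $\|z\|\le\kappa$.

(a) $\|H(z)\|\le3\kappa$.

(b) At most $\kappa^{3p}$ eigenvalues of $H(z)$ are smaller than $1/(2\kappa)$.

(c) Let $n$ be centered Gaussian with covariance at most $(\kappa^{20}/d)I_d$. With probability at least $1-3e^{-\sqrt d/2}$,
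$$\|H(z+n)-H(z)\|\le\kappa^{-7},\qquad\|\nabla\phi(z+n)-\nabla\phi(z)-An\|\le\kappa^{-7}.\tag{2}$$

Part (c) says that the gradient responds to isotropic noise through the same linear map at every fixed point. We need this along a path that depends on the noise. The next proposition provides it. Throughout, $\eta=1/(4\kappa)$.

**Proposition 4.4.** Let $\kappa^{-7}\le\omega\le\kappa^{-2}/100$, and let $J\le\omega^{-2}$ be a positive integer. Given random vectors $\gamma_0,\dots,\gamma_{J-1}$, define
$$n_0=0,\qquad n_{t+1}=n_t-\eta(An_t+\gamma_t).\tag{3}$$
Suppose that each $n_t$ is centered Gaussian with covariance at most $(\kappa^{20}/d)I_d$. Then, on an event of probability at least $1-1/\kappa$, the following holds for all sequences $(e_t)$ with $\|e_t\|\le\omega$. If
$$x_0=0,\qquad x_{t+1}=x_t-\eta\big(\nabla\phi(x_t)+\gamma_t+e_t\big),$$
then the points $m_t=x_t-n_t$ satisfy
$$\|m_t\|\le\kappa/5\quad(t\le J),\tag{4}$$
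$$\|\nabla\phi(x_t)-\nabla\phi(m_t)-An_t\|\le2\omega\quad(t<J),\tag{5}$$
$$\frac1J\sum_{t<J}\|\nabla\phi(m_t)\|^2\le\frac{\kappa^2}{10J}+9\omega^2.\tag{6}$$

The two propositions are proved in Appendices D and E. We can now state the algorithm.

> **Algorithm 2: Descent$(a,J)$**
>
> Let $x_0=0$. For $t=0,\dots,J-1$, set
> $$x_{t+1}=x_t-\eta\big(\text{BasisEst}(x_t,J)+x_t/\kappa-a\big).$$
> **Return** $x_0,\dots,x_J$.

> **Algorithm 3: The Full Algorithm**
>
> *Bootstrapping stage.* Run Descent$(0,\kappa^{14})$. Draw $\tau$ uniformly from $\{0,\dots,\kappa^{14}-1\}$, and let $X=x_\tau$.
>
> *Final stage.* Let $\hat g=\text{BasisEst}(X,1)+X/\kappa$. Let $Y$ be the last iterate of Descent$(\kappa^3\hat g,\kappa^3)$.
>
> **Return** $\hat x=X-Y/\kappa^3$.

The first stage produces a nearly stationary point $m_\tau$, hidden under a large noise vector $n_\tau$. The accurate gradient reveals $An_\tau$. The second descent inverts $A$: under a large linear tilt, its linear part approaches $\kappa^3A^{-1}\hat g$, while its nonlinear part stays bounded by (4).

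*Proof of Theorem 3.1.* A group of $J$ calls to BasisEst$(\cdot,J)$ uses $2dbJ\le C(d^2\vartheta\sigma^2+dJ\kappa^{29})$ queries. There are three groups, with $J=\kappa^{14}$, $1$ and $\kappa^3$. This gives the stated query bound. It remains to prove correctness.

By Markov's inequality and a union bound, all error vectors $\zeta$ have norm at most $\kappa^{-7}$, except with probability $2/\kappa$.

The eigenvalues of $I_d-\eta A$ lie in $[0,1-1/(8\kappa^2)]$. Hence, when (3) is driven by independent $N(0,v_JI_d)$ vectors,
$$\operatorname{Cov}(n_t)\preceq8\kappa^2\eta^2v_JI_d\preceq\frac{J}{2000d}I_d .\tag{7}$$

*The bootstrapping stage.* Apply Proposition 4.4 with $J=\kappa^{14}$ and $\omega=\kappa^{-7}$, taking $\gamma_t$ and $e_t$ to be the errors $\xi_t$ and $\zeta_t$ of call $t$. The covariance condition follows from (7). The right side of (6) is at most $\kappa^{-12}/5$. Thus, except with a further probability $1/20$ over $\tau$,
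$$\|m_\tau\|\le\kappa/5,\qquad\|\nabla\phi(m_\tau)\|\le2\kappa^{-6}.\tag{8}$$
Let $\xi$ be the Gaussian error of the call BasisEst$(X,1)$. By (5) and (8),
$$\hat g=An_\tau+\xi+r,\qquad\|r\|\le3\kappa^{-6}.$$

*The final stage.* Let $\xi_t',\zeta_t'$ be the errors in the second descent. That descent has the form in Proposition 4.4 with
$$\gamma_t=\xi_t'-\kappa^3(An_\tau+\xi),\qquad e_t=\zeta_t'-\kappa^3r .$$
On the preceding events, $\|e_t\|\le4\kappa^{-3}\le\kappa^{-2}/100$. The solution of (3) is now
$$n_t'=n_t''+\kappa^3\big(I_d-(I_d-\eta A)^t\big)(n_\tau+A^{-1}\xi),$$
where $n_t''$ is the solution driven by the vectors $\xi_t'$ alone.

Condition only on $\tau$. The vectors $n_t''$, $n_\tau$ and $\xi$ are independent centered Gaussians. By (7), $n_t'$ is therefore centered Gaussian with covariance at most $(\kappa^{20}/d)I_d$. Proposition 4.4 applies with $J=\kappa^3$ and $\omega=\kappa^{-2}/100$. Its conclusion holds for all admissible $(e_t)$ at once, so the dependence of $r$ on $n_\tau$ causes no difficulty.

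We obtain $Y=m'+n_J'$ with $\|m'\|\le\kappa/5$. Consequently,
$$\hat x=m_\tau-A^{-1}\xi+v,\qquad v=(I_d-\eta A)^J(n_\tau+A^{-1}\xi)-\frac{m'+n_J''}{\kappa^3}.$$
By Markov's inequality, except with probability $1/40+1/1000$,
$$\|\xi\|\le1/5,\qquad\|n_\tau\|\le\kappa^7,\qquad\|n_J''\|\le\kappa^{3/2}.$$
Since $\|A^{-1}\|\le2\kappa$ and $\|(I_d-\eta A)^J\|\le e^{-\kappa/8}$, it follows that
$$\|v\|\le2\kappa^{-3/2},\qquad\|m_\tau-A^{-1}\xi\|\le3\kappa/5 .$$

The vector $\xi$ is independent of $m_\tau$. We may therefore apply Proposition 4.3(c) conditionally on $m_\tau$, with $n=-A^{-1}\xi$. Together with (8) and Proposition 4.3(a), it gives
$$\|\nabla\phi(\hat x)\|\le\|\nabla\phi(m_\tau)\|+\|\xi\|+\kappa^{-7}+3\kappa\|v\|\le\tfrac15+7\kappa^{-1/2}.$$
Finally,
$$\|\nabla f(\hat x)\|\le\|\nabla\phi(\hat x)\|+\frac{\|\hat x\|}{\kappa}+\frac1{20}\le\frac15+\frac35+\frac1{20}+8\kappa^{-1/2}\le1 .$$
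The total failure probability is at most $4/\kappa+1/20+1/40+1/1000+3e^{-\sqrt d/2}<1/3$. ∎

### 4.2 Proof of Theorem 4.1

Mollification preserves (A1) and approximates the Hessian uniformly, so we may assume that $g$ is smooth. We bound the mean and the fluctuation of $\nabla^2g(z+n)$ separately.

Let $\bar g(x)=\mathbb Eg(x+n)$. Gaussian integration by parts gives
$$\bar g(x)-g(x)=\frac12\int_0^1\mathbb E\operatorname{Tr}\big(\Sigma\,\nabla^2g(x+\sqrt t\,n)\big)\,dt.\tag{9}$$
By (1) and (A1), the right side is $\Gamma^2\vartheta/2$-Lipschitz in $x$. Thus $\|\nabla\bar g-\nabla g\|\le\Gamma^2\vartheta/2$. This is the Gaussian counterpart of the bias bound of Yu et al. (2024, Theorem 4.1).

We next use Landau's interpolation argument. Suppose that $g_1,g_2$ have 1-Lipschitz Hessians and that $D=\nabla g_1-\nabla g_2$ has norm at most $\beta$ everywhere. For a unit vector $u$ and $t>0$, Taylor's theorem gives
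$$\|D(x+tu)-D(x-tu)-2t\,\nabla D(x)u\|\le2t^2 .$$
Hence
$$\|\nabla^2g_1(x)-\nabla^2g_2(x)\|\le\inf_{t>0}(\beta/t+t)=2\sqrt\beta.\tag{10}$$
Applied to $\bar g$ and $g$, this yields
$$\|\mathbb E\nabla^2g(z+n)-\nabla^2g(z)\|\le\Gamma\sqrt{2\vartheta}.\tag{11}$$

For the fluctuation, we use two published inequalities. Let $Z,Z'$ be independent standard Gaussian vectors.

- If $G$ is a smooth Lipschitz map into a finite-dimensional normed space, then $\mathbb E\|G(Z)-\mathbb EG(Z)\|\le\frac\pi2\mathbb E\|\sum_iZ_i'\,\partial_iG(Z)\|$ (Pisier, 1986, Theorem 2.2).
- If $M_i$ are fixed symmetric $d\times d$ matrices, then $\mathbb E\|\sum_iZ_i'M_i\|\le\sqrt{2\log(2d)}\,\|\sum_iM_i^2\|^{1/2}$ (Tropp, 2015, Theorem 4.1.1).

Take $G(Z)=\nabla^2g(z+\Sigma^{1/2}Z)$ and $M_i=\partial_iG(Z)$. The third derivative of $g$ is a symmetric tensor. For every unit vector $u$, (1) therefore gives
$$u^\top\Big(\sum_iM_i^2\Big)u=\sum_i\|M_iu\|^2=\big\|(\partial_u\nabla^2g)\,\Sigma^{1/2}\big\|_{S_2}^2\le\frac{\Gamma^2}{d}\cdot d\vartheta^2 .$$
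The expected fluctuation is thus at most $\frac\pi2\Gamma\vartheta\sqrt{2\log(2d)}\le\frac{\pi}{\sqrt2}\Gamma\sqrt\vartheta$. Adding (11) completes the proof. ∎

## 5 Conclusion and Future Work

We determined the high-dimensional minimax complexity of finding a stationary point from noisy function values, for Hessians that are Lipschitz in Frobenius norm or in any Schatten norm with $2\le p<\infty$. In this regime, nonconvexity does not change the order of the sample complexity.

The main remaining question is the smallest dimension at which this happens. Two further questions are whether approximate local minima can be found at the same cost, and whether the noise distribution may depend on the query point.

## A Comparison of Smoothness Conditions

Condition (A1) with $p=2$ is the smoothness assumption of Yu et al. (2024). It is preserved by rotations and by adding any quadratic. It holds with a dimension-free constant in two common situations.

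- The objective is $\sum_i\psi_i(x_i,x_{i+1})$, with uniformly bounded third derivatives. Each of the three diagonals of a Hessian difference then has Euclidean norm $O(\|x-x'\|)$. The chain function of Carmon et al. (2020) has this form.
- The objective is $\mathbb E\,\psi(\langle a,x\rangle)$, with $\|a\|\le1$ and $\psi'''$ bounded.

The bound of Akhavan et al. (2024) assumes a globally Lipschitz gradient. It needs the Hessian to be Lipschitz only in operator norm, covers low dimensions, and allows more general noise. Table 1 compares the results where both apply.

An operator-norm constant $\rho_\infty$ gives (A1) with $\rho=d^{1/p}\rho_\infty$. With this value, $\kappa$ grows too quickly in $d$ for Theorem 3.1 to apply. We therefore make no claim for the full operator-norm class.

## B Proof of Theorem 3.2

We use a standard hypercube argument. Related lower bounds for strongly convex functions appear in Shamir (2013), Yu et al. (2024), Zhang et al. (2026) and Loginov et al. (2026). We include a proof for our function class and error criterion, in the original units.

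Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Let $\delta=4\varepsilon$. For $\theta\in\{\pm\delta/\sqrt d\}^d$, put
$$f_\theta(x)=\frac L2\|x\|^2-\langle\theta,x\rangle\,\chi(\|x\|^2/R^2).$$
By the product rule, for $j=1,2,3$, the $j$th derivative of the second term has multilinear operator norm at most $C_1\delta R^{1-j}$. Here $C_1\ge1$ is universal.

Choose $R^2=C_1\delta d^{1/p}/\rho$, so that (A1) holds. Condition (A2) holds because $\nabla^2f_\theta(0)=LI_d$. Condition (A3) holds because $f_\theta(0)=0$ and $f_\theta\ge-\delta^2/(2L)\ge-\Delta$.

The assumption on $d$ ensures that $LR\ge2C_1\delta$. Hence $f_\theta$ is $L/2$-strongly convex, and $\|\nabla f_\theta(x)\|>\varepsilon$ whenever $\|x\|\ge R$. Inside that ball, $\nabla f_\theta(x)=Lx-\theta$. A successful output therefore has the wrong sign in at most a fraction $\varepsilon^2/\delta^2=1/16$ of the coordinates of $\theta$. If the success probability is at least $2/3$, the expected fraction of wrong signs is at most $1/3+1/16<0.4$.

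Let $P_\theta$ be the law of the transcript of $T$ queries, and let $\theta^j$ be $\theta$ with coordinate $j$ negated. The chain rule for KL divergence gives
$$\frac1d\sum_j\mathrm{KL}(P_\theta\|P_{\theta^j})=\frac{2\delta^2}{d^2\sigma^2}\,\mathbb E_\theta\sum_{t\le T}\|x_t\|^2\chi(\|x_t\|^2/R^2)^2\le\frac{4T\delta^2R^2}{d^2\sigma^2}.$$
Suppose that the right side is at most $1/200$. By the inequalities of Pinsker and Jensen, the total variation distance between $P_\theta$ and $P_{\theta^j}$ is at most $1/20$ on average over $j$. For uniform $\theta$, the expected fraction of wrong signs is then at least $(1-1/20)/2>0.4$, a contradiction. Thus
$$T\ge\frac{d^2\sigma^2}{800\,\delta^2R^2}=c\,\frac{d^{2-1/p}\rho\sigma^2}{\varepsilon^3}.\qquad∎$$

## C Proof of Theorem 4.2

By mollification, it suffices to prove the estimates for smooth $f$. Let $u$ be uniform on the unit sphere.

*Bias.* Following Yu et al. (2024), we use the divergence theorem. It shows that $\frac{d}{dt}\mathbb E\nabla f(x+tu)$ equals $t/d$ times the average of $\nabla\operatorname{Tr}\nabla^2f$ over the ball of radius $t$ around $x$. By (1), $\|\nabla\operatorname{Tr}\nabla^2f\|\le d\vartheta$. Therefore
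$$\|\mathbb E\nabla f(x+tu)-\nabla f(x)\|\le t^2\vartheta/2.\tag{12}$$
The uniform law on a ball is a mixture of uniform laws on spheres. Hence $\|\nabla F-\nabla f\|\le h^2\vartheta/2=1/20$.

*Randomness of the basis.* Let $G$ be the estimate from one basis, without observation noise. The divergence theorem gives $\mathbb EG=(d/h)\mathbb E[f(x+hu)u]=\nabla F(x)$. Define
$$\psi(u)=\frac{f(x+hu)-f(x-hu)}{2h}-\langle\nabla f(x),u\rangle,$$
$$D(u)=\nabla f(x+hu)-\nabla f(x)-h\nabla^2f(x)u .$$
Then $G-\nabla f(x)=\sum_j\psi(u_j)u_j$. The function $\psi$ is odd, and $\nabla\psi(u)=(D(u)+D(-u))/2$.

The Poincaré inequality on the sphere states that $\operatorname{Var}q(u)\le\mathbb E\|\nabla q(u)\|^2/(d-1)$. By (1), the Jacobian of $D$ has Frobenius norm at most $h^2\sqrt d\,\vartheta$ on the sphere. Applying the inequality to each coordinate of $D$, and using (12) for the mean, we get
$$\mathbb E\|D(u)\|^2\le h^4\vartheta^2\Big(\frac14+\frac d{d-1}\Big).$$
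Applying it again to $\psi$ gives
$$\mathbb E\|G-\nabla f(x)\|^2=d\,\mathbb E\psi(u)^2\le\frac d{d-1}\mathbb E\|D(u)\|^2\le1 .$$
Let $\zeta$ be the average of the $b$ independent copies of $G-\mathbb EG$. Then $\mathbb E\|\zeta\|^2\le1/b\le\kappa^{-29}$.

*Observation noise.* Given the past and the bases, the remaining term $\xi$ is centered Gaussian with covariance $\sigma^2I_d/(2bh^2)$. This law does not depend on the conditioning, and $\sigma^2/(2bh^2)=5\vartheta\sigma^2/b\le J/(1000d)$. ∎

## D Proof of Proposition 4.3

By (A3) and Theorem 4.2,
$$F(x)-F(0)\ge-\kappa/200-\|x\|/20.\tag{13}$$
With $s=\|x\|/\kappa$, this gives $\phi(x)\ge\kappa(s^2/2-s/20-1/200)$. The right side is always at least $-\kappa/100$, and it exceeds 1 when $s>1/5$.

**Proof of (a).** By (10) and Theorem 4.2, $\|\nabla^2F(0)\|\le\kappa+1/2$. Thus $\|H(z)\|\le\kappa+1+\|z\|\le3\kappa$.

**Proof of (b).** Let $k_0$ be the number of eigenvalues of $H(0)$ below $3/(4\kappa)$. To bound it, assume $k_0\ge1$, and let $\Pi$ be the projection onto the corresponding eigenvectors. Put
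$$g(x)=F(x)+\frac{\|x\|^2}{16\kappa},\qquad\lambda=\frac1{8\kappa}.$$
Then $\operatorname{Tr}(\Pi\nabla^2g(0))\le-\lambda k_0$. By (13), $\inf g\ge g(0)-\kappa$.

Apply (9) with $\Sigma=a^2\Pi$. We have $|\operatorname{Tr}(\Pi E)|\le k_0^{1-1/p}\|E\|_{S_p}$ and $\mathbb E\|n\|\le a\sqrt{k_0}$, so
$$-\kappa\le\mathbb Eg(n)-g(0)\le\frac{a^2}2\big(-\lambda k_0+a\,k_0^{3/2-1/p}\big).$$
For $a=(\lambda/2)k_0^{1/p-1/2}$, the right side equals $-\lambda^3k_0^{2/p}/16$. Hence $k_0\le(91\kappa^2)^p$.

Since $\|H(z)-H(0)\|_{S_p}\le\kappa$, this difference has at most $(4\kappa^2)^p$ eigenvalues below $-1/(4\kappa)$. By Weyl's inequalities, $H(z)$ has at most $(91\kappa^2)^p+(4\kappa^2)^p\le\kappa^{3p}$ eigenvalues below $1/(2\kappa)$.

**Proof of (c).** Put $\Gamma=\kappa^{10}$. By Gaussian concentration, a $K$-Lipschitz function of $n$ exceeds its mean by more than $K\Gamma\sqrt\vartheta$ with probability at most $e^{-\vartheta d/2}\le e^{-\sqrt d/2}$. We apply this to three functions.

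The first is $\|n\|$, which gives $\|n\|\le2\Gamma$.

The second is
$$Q(n)=\|H(z+n)-H(z)\|+\int_0^1\|H(z+tn)-H(z)\|\,dt .$$
It is 2-Lipschitz, and its mean is at most $6\Gamma\sqrt\vartheta$ by Theorem 4.1. This gives $Q(n)\le8\Gamma\sqrt\vartheta\le\kappa^{-7}$, which is the first inequality in (2).

The third is $\|(H(z)-A)n\|$, which is $6\kappa$-Lipschitz. By (a) and (b), $H(0)-A$ has rank at most $\kappa^{3p}$ and operator norm at most $4\kappa$. Thus $\|H(z)-A\|_{S_p}\le\kappa+4\kappa^4\le\kappa^5$. By (1), the mean of this function is at most $\Gamma\vartheta\kappa^5$.

On the intersection of the three events,
$$\begin{aligned}\|\nabla\phi(z+n)-\nabla\phi(z)-An\|&\le\|n\|\,Q(n)+\|(H(z)-A)n\|\\&\le16\Gamma^2\sqrt\vartheta+\Gamma\vartheta\kappa^5+6\kappa\Gamma\sqrt\vartheta .\end{aligned}$$
Since $\sqrt\vartheta\le\kappa^{-30}$, this is at most $\kappa^{-7}$. ∎

## E Proof of Proposition 4.4

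Negative curvature can amplify small errors exponentially. The sequence $m_t$ may therefore depend strongly on the noise, and we cannot apply (2) at $m_t$ directly. We will show that $m_t$ stays near a deterministic set that is small enough for a union bound.

*The deterministic sets.* For $\|z\|\le\kappa$, let $V(z)$ be the span of the eigenvectors of $H(z)$ with eigenvalue below $1/(2\kappa)$. Its dimension is at most $k=\kappa^{3p}$. Fix an $\eta\kappa^{-7}$-net $W(z)$ of the unit ball of $V(z)$, with at most $(12\kappa^8)^k\le\kappa^{9k}$ elements. Define $\mathcal Z_0=\{0\}$ and
$$\mathcal Z_{t+1}=\{z-\eta\nabla\phi(z)+w:\ z\in\mathcal Z_t,\ w\in W(z)\}\cap\{x:\|x\|\le\kappa\}.$$

Since $J\le\kappa^{14}$, the number of pairs $(t,z)$ with $t<J$ and $z\in\mathcal Z_t$ is at most $J\kappa^{9kJ}\le\exp(\kappa^{3p+15})$. Also, $\sqrt d\ge\kappa^{30p}$. By Proposition 4.3(c), with probability at least $1-1/\kappa$, the inequalities (2) hold with $n=n_t$ for all these pairs. We fix this event. The rest of the proof is deterministic.

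*The induction.* We prove that, for each $t\le J$, there is $z_t\in\mathcal Z_t$ such that
$$\|m_t-z_t\|\le8\kappa\omega,\qquad\phi(m_t)\le\tfrac92\,t\eta\omega^2.\tag{14}$$
As $J\omega^2\le1$, the second bound implies $\phi(m_t)\le1$, and hence (4).

The claim is clear for $t=0$. Assume it for some $t<J$, and write $z=z_t$ and $\delta=m_t-z$. The upper bound on $\omega$ gives $\|\delta\|^2\le0.64\,\omega$ and $\|\delta\|\le0.01$. Expand $\nabla\phi(x_t)$ around $z+n_t$ and use (2):
$$\|\nabla\phi(x_t)-An_t-\nabla\phi(z)-H(z)\delta\|\le\omega+\omega\|\delta\|+\tfrac12\|\delta\|^2\le1.5\,\omega.\tag{15}$$
Moreover, $\|\nabla\phi(m_t)-\nabla\phi(z)-H(z)\delta\|\le\|\delta\|^2/2\le\omega/2$. These two bounds prove (5).

Subtracting (3) from the recursion for $x_t$, we have
$$m_{t+1}=m_t-\eta\big(\nabla\phi(x_t)-An_t+e_t\big).\tag{16}$$
By (5), this is a gradient step from $m_t$ with gradient error at most $3\omega$.

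Comparing $\phi(m_t)$ with its value one unit along the negative gradient gives $\|\nabla\phi(m_t)\|\le\phi(m_t)-\inf\phi+3\kappa/2\le2\kappa$. The step in (16) therefore has length at most 1, and it stays in the region where $\|H\|\le3\kappa\le1/\eta$. Taylor's theorem yields
$$\phi(m_{t+1})\le\phi(m_t)-\frac\eta2\|\nabla\phi(m_t)\|^2+\frac\eta2(3\omega)^2.\tag{17}$$
This proves the second part of (14) at time $t+1$.

For the first part, (15) and (16) give
$$\big\|m_{t+1}-\big(z-\eta\nabla\phi(z)\big)-(I_d-\eta H(z))\delta\big\|\le3\eta\omega .$$
Split $(I_d-\eta H(z))\delta$ into its components in $V(z)$ and $V(z)^\perp$. The first component has norm at most $2\|\delta\|\le1$, so it is within $\eta\omega$ of some $w\in W(z)$. The second has norm at most $(1-\eta/(2\kappa))\|\delta\|$.

Set $z_{t+1}=z-\eta\nabla\phi(z)+w$. Then
$$\|m_{t+1}-z_{t+1}\|\le\Big(1-\frac{\eta}{2\kappa}\Big)8\kappa\omega+4\eta\omega=8\kappa\omega .$$
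Since $\|m_{t+1}\|\le\kappa/5$, we have $\|z_{t+1}\|\le\kappa$, so $z_{t+1}\in\mathcal Z_{t+1}$. This completes the induction.

Finally, summing (17) and using $\phi(0)=0$ and $\inf\phi\ge-\kappa/100$ gives (6). ∎

## F Proof of Theorem 3.3

For the upper bound, rescale as in Section 4, so that each coordinate of the noise has variance $s^2/\varepsilon^2$. Replace BasisEst$(x,J)$ by the average of $1+\lceil1000\,ds^2/(\varepsilon^2J)\rceil$ oracle answers at $x$. The conclusions of Theorem 4.2 then hold with $F=f$ and $\zeta=0$. The proof of Theorem 3.1 applies unchanged, and the three groups of calls use $C(ds^2/\varepsilon^2+\kappa^{14})$ queries.

For the lower bound, follow Appendix B with $f_\theta(x)=L\|x\|^2/2-\langle\theta,x\rangle$. Each neighboring pair now satisfies $\mathrm{KL}(P_\theta\|P_{\theta^j})=2T\delta^2/(ds^2)$. The same testing argument forces this to exceed $1/200$, so $T\ge c\,ds^2/\varepsilon^2$. ∎
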